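# A SHORT PROOF OF THE FOURTH-ROOT LIMIT FOR DIRECTION IN AGGREGATED HAWKES COUNTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Total counts can reveal which of two mean-matched point processes excites the other. Anonymous (2026) identifies the second-order tangent that carries this information in a feed-forward Hawkes family, together with the optimal testing risk at excitation strength $\gamma N^{-1/4}$. We give an elementary proof of the complete theorem. Hidden parents with an observed child cannot outnumber the observed events, and the remaining hidden parents are independent of the data. Every derivative of the log likelihood is therefore bounded by a polynomial in the counts. The theorem then follows from two conditional moments, the scalar Taylor formula, and one normal approximation. The proof needs no continuous-time likelihood, Hilbert-space differentiation, or contiguity. It also allows unbounded kernels and shows that the risks converge at rate $O(N^{-1/4})$. The same argument gives the first-order results for multiple bins.

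## 1 INTRODUCTION

A single bin records how many events occurred but not when. In the feed-forward family of Anonymous (2026), the two orientations then have the same score at zero excitation, and their count laws first differ at second order. Theorem 5 of that paper computes this difference, bounds its square-root-density remainder, and shows that a cubic count statistic attains the optimal local risk.

The original proof handles two obstacles separately. First, the counts depend on an infinite unobserved past. The proof therefore differentiates a continuous-time root likelihood three times in $L^2$ and carries the derivatives through marginalization. Second, at the fourth-root scale neither alternative is contiguous to the null. The proof therefore expands both likelihoods around a moving mixture and changes measure.

We replace both constructions by one counting inequality. It bounds the likelihood derivatives at every count vector, uniformly in the excitation strength. The log likelihood ratio becomes the proposed statistic plus a small, polynomially bounded error. Its mean and variance can then be computed directly under the forward law. The full proof occupies Appendices A–D and uses no result of Anonymous (2026). Its external inputs are basic properties of Poisson processes and the Berry–Esseen inequality.

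**Relation to earlier work.** The model, statistics, information constants, and limiting risks are due to Anonymous (2026), whose proof is the only earlier one we know. Separating parents according to whether they have observed offspring is standard. Brix and Kendall (2002) use it for exact simulation, as does Appendix P of Anonymous (2026). Wang et al. (2022) use the independence of empty clusters in posterior sampling. Expressing likelihood derivatives as conditional expectations is a familiar missing-data device (Louis, 1982), and the original proof also uses it. Pointwise domination of third derivatives goes back to Cramér (1946). Applying Berry–Esseen to a log likelihood ratio is also standard; see, for example, Lungu and Kontoyiannis (2024). Our contribution is to obtain Cramér-type bounds from the separation of parents, and to show that these bounds make the remaining asymptotic machinery unnecessary.

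Slower rates under singular information are treated by Rotnitzky et al. (2000). Third-order cumulants are used to recover interactions (Achab et al., 2017), detect temporal orientation (Kresin et al., 2026), and separate excitation from common signals (Jung and Lee, 2026). Those comparisons differ from the one studied here.

## 2 THE COUNT EXPERIMENT

Let $h$ be a probability density on $(0,\infty)$, extended by zero to $\mathbb R$. It need not be bounded. Fix $\nu>0$ and let $0\le a\le\bar a<1$. In the forward model, the source $N_1$ is a rate-$\nu$ Poisson process on $\mathbb R$. Given $N_1$, the target $N_2$ is Poisson with intensity

$$\nu(1-a)+a\int h(t-s)\,dN_1(s).\tag{1}$$

Divide $[0,T)$ into $m$ bins $B_j=[j\Delta,(j+1)\Delta)$, $0\le j<m$, and put $\lambda=\nu\Delta$. One window gives the counts $X_j=N_1(B_j)$ and $Y_j=N_2(B_j)$. Their forward mass function is $p_a=p_a^+$, with expectation $\mathbb E_a=\mathbb E_{a,+}$. The reverse mass function is $p_a^-(x,y)=p_a^+(y,x)$, with expectation $\mathbb E_{a,-}$. Define

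$$w=1+\sum_j(x_j+y_j),\qquad \ell_a=\log\frac{p_a^+}{p_a^-},\qquad c_1(z)=z-\lambda,\qquad c_2(z)=(z-\lambda)^2-z.$$

The data are $N$ independent windows. A statistic $F$ is *antisymmetric* if $F(y,x)=-F(x,y)$. Let $R_N(F)$ be the equal-prior error of choosing the orientation by the sign of $\sum_{i\le N}F_i$, with ties broken arbitrarily. The optimal rule chooses the larger likelihood, so the optimal risk is $R_N^*=R_N(\ell_a)$.

Constants $C$ and those in $O(\cdot)$ may depend on $\nu,h,T,m,\bar a$ and on the order of a derivative or moment. They never depend on $a$, $N$, or the counts. Table 1 compares the two proofs.

Table 1: Steps in the proof of the single-bin theorem.

| Step | Anonymous (2026), Appendices B and K | This paper |
|---|---|---|
| Remainder | Continuous-time likelihood, sixth moments of its score, and absolutely continuous $L^2$ derivatives of marginal root densities | One pointwise bound and scalar Taylor expansion |
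| Tangent and exact mean | Generating-function expansion, coefficient extraction, and mixed cumulants | One conditional mean and variance |
| Testing risks | Moving mixture, Lindeberg condition, likelihood expansion, contiguity, and a second limit theorem for the sign test | One normal approximation for both tests |

## 3 OBSERVED COUNTS CONTROL THE HIDDEN PAST

**Lemma 1** (Pointwise derivative bound). *For each $(x,y)$, the function $a\mapsto p_a(x,y)$ is positive and smooth on $[0,\bar a]$. For every $k\ge1$,*

$$|\partial_a^kp_a^\pm|\le Cw^{2k}p_a^\pm.\tag{2}$$

Each derivative costs one factor of $w$ and one factor of the total influence of the source on the window. A single parent has influence at most one. Fewer than $w$ parents lie in the window or have a child there, and the data carry no information about the others. Appendix B turns this observation into (2).

**Proposition 2** (One approximation for both tests). *Let $D$ be an antisymmetric polynomial in the counts with $J=\mathbb E_0D^2>0$. Suppose that, for some $k\ge1$ and all $0<a\le\bar a$,*

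$$\mathbb E_aD=a^kJ/2,\qquad |a^{-k}\ell_a-D|\le Caw^6.\tag{3}$$

*Then, uniformly in $0<a\le\bar a$ and $N\ge1$, both $R_N^*$ and $R_N(D)$ equal*

$$\Phi\big(-a^k\sqrt{NJ}/2\big)+O\big(a+N^{-1/2}\big).$$

Antisymmetry is what makes the remainder in (3) harmless. The remainder has size $a$, but its mean has size $a^{k+1}$ because the forward law is symmetric up to order $a^k$. Appendix C gives the proof.

## 4 THE SINGLE-BIN THEOREM

Take $m=1$, so that $\lambda=\nu T$. Put

$$q(s)=\int_0^Th(t-s)\,dt,\qquad \beta_2=\int_{\mathbb R}q^2,\qquad \chi_k=\int_0^Tq^k,$$

$$D^{(2)}=\frac{\nu\beta_2}{2\lambda^2}\{c_2(Y)-c_2(X)\}+\frac{\nu\chi_2}{2\lambda^3}\{c_1(X)c_2(Y)-c_1(Y)c_2(X)\}.\tag{4}$$

**Theorem 3** (Second-order tangent and testing risk). *For every $0\le a\le\bar a$,*

$$J^{(2)}:=\mathbb E_0(D^{(2)})^2=\frac{\beta_2^2}{T^2}+\frac{\chi_2^2}{\nu T^3}>0,\qquad \mathbb E_{a,\pm}D^{(2)}=\pm\frac{a^2J^{(2)}}2.\tag{5}$$

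*In $L^2$ of counting measure,*

$$\Big\|\sqrt{p_a^+}-\sqrt{p_a^-}-\frac{a^2}{2}D^{(2)}\sqrt{p_0}\Big\|_2\le Ca^3.\tag{6}$$

*Uniformly in $0<a\le\bar a$ and $N\ge1$, both $R_N^*$ and $R_N(D^{(2)})$ equal*

$$\Phi\big(-a^2\sqrt{NJ^{(2)}}/2\big)+O\big(a+N^{-1/2}\big).\tag{7}$$

*In particular, for fixed $\gamma>0$ and $a_N=\gamma N^{-1/4}$, both risks converge to $\Phi(-\gamma^2\sqrt{J^{(2)}}/2)$, with error $O(N^{-1/4})$.*

This contains every assertion of Theorem 5 of Anonymous (2026). That theorem assumes a bounded kernel and gives the limit without a rate. Appendix D obtains the tangent and its exact mean from the same two conditional moments. Taylor's formula then gives (6) when applied to $\sqrt p$, and the bound in (3) when applied to $\log p$.

It matters that the right side of (2) contains $p_a$ rather than $p_0$. One might instead try to expand $p_a/p_0$ in $L^2(p_0)$, as in the Charlier–Parseval method (Zacharovas and Hwang, 2010). For $a>0$, however, the ratio is not in that space. If it were, Cauchy–Schwarz would give $\log\mathbb E_az^Y\le \text{const}+\lambda z^2/2$ for $z\ge1$. Campbell's formula gives $\log\mathbb E_az^Y\ge\nu\int(e^{a(z-1)q}-1)$, which grows exponentially in $z$.

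## 5 FIRST-ORDER DIRECTION BY THE SAME ARGUMENT

For general $m$ and $d\ge0$, let $A_d=\int_{B_0}\int_{B_d}h(t-s)\,dt\,ds$.

**Theorem 4** (First-order score and testing risk). *Both count laws have a right derivative in quadratic mean at zero. The forward score is*

$$U(X,Y)=\frac1{\nu\Delta^2}\sum_{j\le l}A_{l-j}\,c_1(X_j)c_1(Y_l).\tag{8}$$

*The terms with $j=l$ cancel in the score difference $D^{(1)}=U(X,Y)-U(Y,X)$, and*

$$J^{(1)}:=\mathbb E_0(D^{(1)})^2=\frac2{\Delta^2}\sum_{d=1}^{m-1}(m-d)A_d^2,\qquad \mathbb E_{a,\pm}D^{(1)}=\pm\frac{aJ^{(1)}}2.\tag{9}$$

*If $J^{(1)}>0$, both $R_N^*$ and $R_N(D^{(1)})$ equal $\Phi(-a\sqrt{NJ^{(1)}}/2)+O(a+N^{-1/2})$. If $h$ is bounded and event times in the window are observed, the score difference has null variance $2\int_0^T(T-u)h(u)^2\,du$.*

Taking $a=\gamma N^{-1/2}$ in the risk formula, this recovers Theorem 1 and Corollary 4 of Anonymous (2026). The proof is in Appendix E, which is not needed for Theorem 3.

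## 6 DISCUSSION

The root-$N$ and fourth-root limits are the cases $k=1$ and $k=2$ of one calculation. In both, the counts bound the number of hidden parents about which the data are informative. Once the likelihood ratio is controlled pointwise, the lack of contiguity to the null plays no role.

The argument uses the Poisson source, the single generation of offspring, and the positive target baseline. We have not tracked constants, so (7) is a rate rather than a numerical guarantee. The explicit finite-sample envelopes, rate adaptation, and calibration results of Anonymous (2026) are separate statements and are not reproved here.

## REFERENCES

Massil Achab, Emmanuel Bacry, Stéphane Gaïffas, Iacopo Mastromatteo, and Jean-François Muzy. Uncovering causality from multivariate Hawkes integrated cumulants. In *Proceedings of the 34th International Conference on Machine Learning*, pp. 1–10, 2017.

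Anonymous. Directional information in temporally aggregated Hawkes processes. Manuscript under review for ICLR 2027, 2026.

Anders Brix and Wilfrid S. Kendall. Simulation of cluster point processes without edge effects. *Advances in Applied Probability*, 34(2):267–280, 2002.

Harald Cramér. *Mathematical Methods of Statistics*. Princeton University Press, 1946.

William Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition, 1971.

Jiwon Jung and Kiseop Lee. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428, 2026.

J. F. C. Kingman. *Poisson Processes*. Oxford University Press, 1993.

Conor Kresin, Yifu Tang, Boris Baeumer, and Ting Wang. Orientation in Poisson cluster processes via imaginary bispectra. arXiv:2605.13004, 2026.

Thomas A. Louis. Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 44(2):226–233, 1982.

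Valentinian Lungu and Ioannis Kontoyiannis. Finite-sample expansions for the optimal error probability in asymmetric binary hypothesis testing. arXiv:2404.09605, 2024.

Andrea Rotnitzky, David R. Cox, Matteo Bottai, and James Robins. Likelihood-based inference with singular information matrix. *Bernoulli*, 6(2):243–284, 2000.

Yixin Wang, Anthony Degleris, Alex H. Williams, and Scott W. Linderman. Spatiotemporal clustering with Neyman-Scott processes via connections to Bayesian nonparametric mixture models. arXiv:2201.05044, 2022.

Vytas Zacharovas and Hsien-Kuei Hwang. A Charlier–Parseval approach to Poisson approximation and its applications. *Lithuanian Mathematical Journal*, 50(1):88–118, 2010.

## A NOTATION AND STANDARD FACTS

We use three textbook results.

- **Campbell's formula** (Kingman, 1993, Section 3.2). For bounded integrable $f\ge0$, the variable $\int f\,dN_1$ has mean $\nu\int f$, variance $\nu\int f^2$, and $\log\mathbb E\exp\int f\,dN_1=\nu\int(e^f-1)<\infty$.
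- **Marking** (Kingman, 1993, Section 5.2). Give the points of a Poisson process independent marks, whose laws may depend on location. The marked points form a Poisson process, so their restrictions to disjoint sets are independent.
- **Berry–Esseen** (Feller, 1971, Section XVI.5). Take $N$ i.i.d. variables with variance $\sigma^2>0$ and third absolute central moment $\rho$. The distribution function of their standardized sum is uniformly within $3\rho/(\sigma^3\sqrt N)$ of $\Phi$.

Let $q_j(s)=\int_{B_j}h(t-s)\,dt$ and $q=\sum_jq_j$. Then $\int q_j=\Delta$, $0\le q\le1$, and $q=0$ on $[T,\infty)$. Put

$$S=\int q\,dN_1,\qquad Z_j=\int q_j\,dN_1-\lambda.$$

Thus $\mathbb EZ_j=0$ and $|Z_j|\le\lambda+S$. Expectations involving only the source carry no subscript, since its law does not depend on $a$.

By (1), given $N_1$ the $Y_j$ are independent Poisson variables with means

$$\lambda+aZ_j\in[(1-\bar a)\lambda,\ \lambda+S].$$

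Campbell's formula shows that $S$ has all moments. Poisson moments are polynomials in the mean, and $w$ is symmetric. Hence

$$\sup_{0\le a\le\bar a}\mathbb E_{a,\pm}w^r<\infty\qquad\text{for every }r\ge1.\tag{10}$$

## B PROOF OF THE DERIVATIVE BOUND

By symmetry it suffices to treat the forward law. With $\pi_n(t)=e^{-t}t^n/n!$,

$$p_a(x,y)=\mathbb E[\mathbf 1\{X=x\}f_a]>0,\qquad f_a=\prod_j\pi_{y_j}(\lambda+aZ_j).\tag{11}$$

Leibniz's rule gives $|\pi_n^{(k)}(t)|\le(1+n/t)^k\pi_n(t)$, and then

$$|\partial_a^kf_a|\le\Big\{\sum_j|Z_j|\Big(1+\frac{y_j}{(1-\bar a)\lambda}\Big)\Big\}^kf_a\le Cw^k(\lambda+S)^kf_a.$$

Since $f_a\le1$ and $S$ has all moments, we may differentiate (11) under the expectation. Bayes' formula yields

$$|\partial_a^kp_a|\le Cw^kp_a\,\mathbb E_a[(\lambda+S)^k\mid X=x,Y=y].\tag{12}$$

Realize the target as the union of an independent rate-$\nu(1-a)$ Poisson baseline and, for each source point $s$, an independent Poisson process of children with intensity $ah(\cdot-s)$. Mark each source point with its children in $[0,T)$. Call it *silent* if $s<0$ and its mark is empty.

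Everything observed in the window is determined by the baseline and the nonsilent marked points. By the marking theorem, the silent points are therefore independent of the observation.

A nonsilent point before $T$ either lies in the window or has a child there. Distinct parents have distinct children, so there are fewer than $w$ such points. Each contributes at most one to $S$. If $S^\circ$ is the contribution of the silent points, then

$$S\le w+S^\circ,\qquad 0\le S^\circ\le S.\tag{13}$$

By independence, the conditional expectation in (12) is at most $\mathbb E_a(\lambda+w+S^\circ)^k$, with $w=w(x,y)$ held fixed. Since $S^\circ\le S$, this is at most $Cw^k$ uniformly in $a$. Lemma 1 follows. ∎

## C PROOF OF THE RISK APPROXIMATION

Let $F$ be either $D$ or $a^{-k}\ell_a$. The second choice has risk $R_N^*$. In both cases $F$ is antisymmetric and $|F-D|\le Caw^6$. By (10), every moment of $F$ and of $a^{-k}\ell_a$ is bounded uniformly in $a$. Exchanging the coordinates gives

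$$\mathbb P_a\Big\{\sum_iF_i<0\Big\}\le R_N(F)\le\mathbb P_a\Big\{\sum_iF_i\le0\Big\}.\tag{14}$$

The mean value theorem gives $|p_a^+-p_a^-|\le|\ell_a|(p_a^++p_a^-)$. By antisymmetry,

$$|\mathbb E_a(F-D)|=\frac12\Big|\sum_{x,y}(F-D)(p_a^+-p_a^-)\Big|\le\mathbb E_a|(F-D)\ell_a|=O(a^{k+1}).$$

Also $\mathbb E_aF^2=\mathbb E_aD^2+O(a)$, and Lemma 1 gives

$$|\mathbb E_aD^2-J|\le C\int_0^a\mathbb E_u[w^2D^2]\,du=O(a).$$

The forward mean and variance of $F$ are therefore

$$\mu=\tfrac12a^kJ\{1+O(a)\},\qquad \sigma^2=J+O(a).$$

Put $z=a^k\sqrt{NJ}/2$. There is an $a_0>0$, independent of $N$, such that for $a\le a_0$ we have $\sigma^2\ge J/2$ and $\sqrt N\mu/\sigma=\theta z$ with $\theta=1+O(a)\ge1/2$. By Berry–Esseen and its left-limit form, both probabilities in (14) equal $\Phi(-\theta z)+O(N^{-1/2})$.

For $\theta\ge1/2$ and all $z\ge0$, $|\partial_\theta\Phi(-\theta z)|\le2\sup_t t\,\Phi'(t)<1$. Replacing $\theta$ by one thus costs $O(a)$. For $a>a_0$, the claimed bound holds with any constant at least $1/a_0$. This proves Proposition 2. ∎

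## D PROOF OF THE SINGLE-BIN THEOREM

### D.1 THE TANGENT

Write $Z=S-\lambda$. Given $X=x$, the variable $S$ is the sum of the values of $q$ at $x$ independent uniform points of $[0,T)$, plus an independent contribution from the past. The former terms each have mean $\chi_1/T$ and second moment $\chi_2/T$. The past has mean $\nu(T-\chi_1)$ and variance $\nu(\beta_2-\chi_2)$. Thus

$$\mathbb E[Z\mid X=x]=\frac{\chi_1}{T}c_1(x),\qquad \operatorname{Var}(Z\mid X=x)=\nu(\beta_2-\chi_2)+x\Big(\frac{\chi_2}T-\frac{\chi_1^2}{T^2}\Big).\tag{15}$$

Adding the squared mean to the variance gives

$$\mathbb E[Z^2\mid X=x]=\nu\beta_2+\frac{\chi_2}Tc_1(x)+\frac{\chi_1^2}{T^2}c_2(x).\tag{16}$$

For $k=1,2$, direct differentiation gives $\pi_y^{(k)}(\lambda)=\pi_y(\lambda)c_k(y)/\lambda^k$. By (11),

$$\partial_a^kp_a(x,y)\big|_{a=0}=p_0(x,y)\,\mathbb E[Z^k\mid X=x]\,\frac{c_k(y)}{\lambda^k}.$$

Here $p_0(x,y)=\pi_x(\lambda)\pi_y(\lambda)$ is symmetric. The first derivative is symmetric by (15). So is the part of the second derivative that comes from the last term of (16). Since $1/T=\nu/\lambda$, the other two terms give (4):

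$$\partial_a(p_a^+-p_a^-)\big|_{a=0}=0,\qquad \partial_a^2(p_a^+-p_a^-)\big|_{a=0}=2D^{(2)}p_0.\tag{17}$$

### D.2 NULL VARIANCE AND EXACT MEAN

Under $\mathrm{Pois}(\lambda)$, the polynomials $1,c_1,c_2$ are orthogonal with squared norms $1,\lambda,2\lambda^2$. The four terms in (4) are therefore orthogonal under $p_0$, and

$$J^{(2)}=4\lambda^2\Big(\frac{\nu\beta_2}{2\lambda^2}\Big)^2+4\lambda^3\Big(\frac{\nu\chi_2}{2\lambda^3}\Big)^2=\frac{\beta_2^2}{T^2}+\frac{\chi_2^2}{\nu T^3}.$$

This is positive because $\int q=T$ forces $\beta_2>0$.

Under $\mathrm{Pois}(\lambda+u)$, the mean of $c_k$ is $u^k$ for $k=1,2$. Hence $\mathbb E_a[c_k(Y)\mid X]=a^k\mathbb E[Z^k\mid X]$. Since $X\sim\mathrm{Pois}(\lambda)$ for every $a$, orthogonality and (15)–(16) give

$$\mathbb E_ac_2(Y)=a^2\nu\beta_2,\qquad \mathbb E_a[c_1(X)c_2(Y)]=a^2\nu\chi_2,\qquad \mathbb E_ac_2(X)=\mathbb E_a[c_1(Y)c_2(X)]=0.$$

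Substitution in (4) gives $\mathbb E_aD^{(2)}=a^2J^{(2)}/2$. Antisymmetry gives the reverse mean, proving (5).

### D.3 REMAINDERS AND RISKS

Let $\psi(p)$ be $\log p$ or $\sqrt p$. At each fixed $(x,y)$, (17) and Taylor's formula give

$$\psi(p_a^+)-\psi(p_a^-)=a^2D^{(2)}p_0\psi'(p_0)+\frac12\int_0^a(a-u)^2\,\partial_u^3\{\psi(p_u^+)-\psi(p_u^-)\}\,du.\tag{18}$$

Insert Lemma 1 into the chain rule $\{\psi(p)\}'''=\psi'(p)p'''+3\psi''(p)p'p''+\psi'''(p)(p')^3$. This yields

$$\big|\partial_u^3\sqrt{p_u^\pm}\big|\le Cw^6\sqrt{p_u^\pm},\qquad |\partial_u^3\log p_u^\pm|\le Cw^6.$$

The first bound has $L^2$ norm $C(\mathbb E_uw^{12})^{1/2}$, which is bounded by (10). Minkowski's inequality in (18) proves (6).

The second bound gives $|\ell_a-a^2D^{(2)}|\le Ca^3w^6$. Together with (5), this is hypothesis (3) for $k=2$. Proposition 2 proves (7) and completes the proof of Theorem 3. ∎

## E PROOF OF THE FIRST-ORDER RESULTS

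### E.1 BINNED OBSERVATIONS

Given $X$, the source points in each bin are independent and uniform, and the past keeps its unconditional law. Since $\mathbb EZ_l=0$,

$$\mathbb E[Z_l\mid X]=\frac1\Delta\sum_{j\le l}A_{l-j}c_1(X_j).$$

Differentiating (11) at zero gives the score $\sum_l\mathbb E[Z_l\mid X]c_1(Y_l)/\lambda$, which is (8).

Lemma 1 gives $|\partial_a^2\sqrt{p_a}|\le Cw^4\sqrt{p_a}$ and $|\partial_a^2\log p_a|\le Cw^4$. Taylor's formula and (10) imply

$$\Big\|\sqrt{p_a}-\sqrt{p_0}-\frac a2U\sqrt{p_0}\Big\|_2\le Ca^2,\qquad |\ell_a-aD^{(1)}|\le Ca^2w^4.\tag{19}$$

The first inequality proves differentiability in quadratic mean, and the reverse law follows by exchanging coordinates.

Under $p_0$, the products $c_1(X_j)c_1(Y_l)$ are orthogonal with squared norm $\lambda^2$. This gives $J^{(1)}$. Under $p_a$, we have $\mathbb E_a[c_1(Y_l)\mid X]=a\mathbb E[Z_l\mid X]$. The same products therefore have mean $a\nu A_{l-j}$ for $j\le l$ and zero otherwise. This proves (9). Proposition 2 with $k=1$ gives both risks.

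### E.2 EXACT EVENT TIMES

Let $h$ be bounded, and let $\xi,\eta$ be the source and target configurations in the window. Put $H(t)=\int h(t-s)\,dN_1(s)$, so that $\int_0^TH=S$. By Campbell's formula, $H(t)$ has finite moments that do not depend on $t$. The density of $(\xi,\eta)$ relative to the null is

$$L_a=\mathbb E[g_a\mid\xi],\qquad g_a=e^{-a(S-\nu T)}\prod_{t\in\eta}\{1-a+aH(t)/\nu\},$$

where $\eta$ is held fixed. Leibniz's rule gives

$$|\partial_a^kg_a|\le C\Big\{w+S+\sum_{t\in\eta}H(t)\Big\}^kg_a.$$

The exponential factor is at most $e^{\nu T}$, so the finite moments justify differentiating under the expectation.

As in (13), $H(t)\le\|h\|_\infty w+H^\circ(t)$ for $t<T$. The silent contribution $H^\circ\le H$ is independent of $(\xi,\eta)$. By (13) and Minkowski's inequality, the expression in braces has conditional $k$th moment at most $Cw^{2k}$ given $(\xi,\eta)$. Bayes' formula gives $|\partial_a^kL_a|\le Cw^{2k}L_a$ almost surely for each $a$. The argument for the first inequality in (19) now applies to $\sqrt{L_a}$ in $L^2$ of the null law.

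With $dM_i=dN_i-\nu\,dt$, the forward score is

$$\partial_aL_a\big|_{a=0}=\frac1\nu\int_0^T\{\mathbb E[H(t)\mid\xi]-\nu\}\,dM_2(t)=\frac1\nu\int_0^T\!\!\int_0^Th(t-s)\,dM_1(s)\,dM_2(t).$$

The score difference has the same form with kernel $h(t-s)-h(s-t)$. Under the null, $M_1$ and $M_2$ are independent. Applying the Poisson variance formula to each in turn gives the variance

$$\int_0^T\!\!\int_0^T\{h(t-s)-h(s-t)\}^2\,ds\,dt=2\int_0^T(T-u)h(u)^2\,du.$$

This completes the proof of Theorem 4. ∎
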